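# Constrained finite-time stabilization by model predictive control: one stage cost for all locally controllable subanalytic plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time model predictive control (MPC) usually needs a terminal equality, an integer-valued cost, or special structure such as feedback linearizability. This paper shows that the continuous stage cost $1/\log\log(16+1/h)$, where $h$ is the usual quadratic cost, needs none of them. The plant has continuous subanalytic dynamics (analytic or piecewise affine, for instance) and compact subanalytic constraints, and it is locally null controllable in $N_0$ steps with small transients. With globally optimal plans, infinite-horizon MPC then reaches the origin exactly from every null-controllable state. Near the origin it takes at most $nN_0$ steps, where $n$ is the state dimension, and no general bound below $(n-1)(N_0-1)$ is possible. A long enough finite horizon gives an infinite-horizon optimal closed loop without any terminal cost or constraint. Among costs $\ell(h)$ such that $\ell(r)/r$ is nonincreasing and $\lim_{r\to0}\ell(r^2)/\ell(r)$ exists, finite-time convergence holds for all these plants exactly when the limit is $1$.

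## I. Introduction

A discrete-time system is stabilized in finite time when its state becomes exactly zero after finitely many steps and stays there. For controllable linear plants this is the classical deadbeat problem [2]. For nonlinear plants, null controllability in a fixed number of steps implies that some deadbeat feedback exists, possibly a very irregular one [3]. Under constraints, one would like such a feedback to come from ordinary MPC.

Several MPC formulations converge in finite time. One can combine a terminal set with a local controller [4], penalize the distance to a one-step region [5], or minimize the number of steps directly [7]. Sums of norms with growing weights reproduce minimum-time solutions under further conditions on the plant and the weights [8], [9]. Nonsmooth costs also give finite-time optimal trajectories for linear continuous-time systems [10], [11].

Zhu and coauthors keep a quadratic cost but leave the first $n$ stages unpenalized, first with a short horizon [6] and then with an infinite one [1]. Their results concern linear and feedback linearizable plants, and [1] leaves other nonlinear plants open. For those, a quadratic cost may fail even to stabilize [13]. Asymptotic stability without terminal conditions follows from a cost controllability hypothesis [12], and for homogeneous plants the cost can be tailored to satisfy it [14].

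In this paper, we determine which continuous stage costs make MPC converge in finite time regardless of the plant. Plans are assumed to be global minimizers throughout. The main *contributions* are as follows.

- One explicit cost works for every plant with compact subanalytic constraints and continuous subanalytic dynamics that is locally null controllable in $N_0$ steps. No rank condition or convexity is used. The infinite-horizon MPC converges from every null-controllable state, and within $nN_0$ steps near the origin.
- A finite horizon without terminal conditions implements this MPC exactly. Near the origin, the horizon $nN_0+1$ suffices.
- Costs $\ell(h)$ with $\limsup_{r\to0}\ell(r^2)/\ell(r)<1$, including all powers and all inverse powers of the logarithm, fail on a planar polynomial plant. Every continuous cost of this form fails on some $C^\infty$ plant.
- For $C^1$ plants with controllable linearization, an interior equilibrium and a positive definite input weight, a small plant-dependent power of $h$ is enough.

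Two ideas come from optimization: concave costs as substitutes for counting nonzero terms [15], and exact penalties derived from the Łojasiewicz inequality [16]. The constants in that inequality depend on the horizon and may blow up as the initial state varies, so it does not apply directly in closed loop. The main technical step is an error bound that is uniform in the initial state outside at most $n$ scales, however long the horizon is.

## II. Problem Formulation

### A. Notation

The Euclidean norm is $|\cdot|$. Predictions made at time $k$ are $x(i|k)$ and $u(i|k)$, abbreviated to $x_i$ and $u_i$ in proofs.

*Subanalytic* means globally subanalytic, and a function is subanalytic if its graph is. The class contains all semialgebraic sets and functions, and all analytic functions restricted to compact boxes. We use four standard facts. For (S1)–(S3) see [17]; (S4) is the preparation theorem [18]–[20].

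**(S1)** Sets and functions defined from subanalytic ones by first-order formulas are subanalytic.

**(S2)** A subanalytic family of nonempty sets has a subanalytic selection.

**(S3)** If $\omega$ is subanalytic and $\omega(r)\to0$ as $r\downarrow0$, then $\omega(r)\le r^\alpha$ for some $\alpha>0$ and all small $r>0$.

**(S4)** Let $g_1,\dots,g_J$ be subanalytic functions of $(x,t)\in\mathbb R^n\times\mathbb R$. The space has a finite subanalytic partition into graphs $\{t=a(x)\}$ and bands $\{a(x)<t<a'(x)\}$ over subsets of $\mathbb R^n$, with infinite ends allowed. On each band,
$$g_i=A_i(x)\,v^{\lambda_i}\,U_i(\psi(x,t)),\qquad v=|t-c(x)|>0. \tag{1}$$
Here $c$ and $A_i$ are subanalytic and $\lambda_i\in\mathbb Q$. The vector $\psi$ is bounded, and its entries are monomials $d(x)v^\mu$ with $d$ subanalytic and $\mu\in\mathbb Q$. Each $U_i$ is analytic and positive near the closure of the range of $\psi$.

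In particular, $U_i$ is Lipschitz on that range and lies between two positive constants.

### B. Existing result on finite-time MPC

Let
$$h(x,u)=x^TQx+u^TRu,\qquad Q\succ0,\quad R\succeq0.$$
For a controllable single-input linear plant, the scheme of [1] minimizes $\sum_{i=n}^\infty h(x(i|k),u(i|k))$. Near the origin the $n$ free stages contain a unique sequence that reaches zero, so the receding horizon law is deadbeat. Other plants are handled by decomposition or feedback linearization, and the finite-horizon version uses a terminal weight and an invariant terminal set.

For a general nonlinear plant, the sequence that reaches zero need not be unique, and its length need not be $n$.

### C. Problem statement

Consider the constrained plant
$$x(k+1)=f(x(k),u(k)),\qquad (x(k),u(k))\in\mathcal Z\subset\mathbb R^n\times\mathbb R^m, \tag{2}$$
with $(0,0)\in\mathcal Z$ and $f(0,0)=0$. Let $\mathcal X$ be the projection of $\mathcal Z$ onto $\mathbb R^n$.

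A *plan of horizon* $N\le\infty$ from $x$ is a sequence $(x_i,u_i)\in\mathcal Z$, $0\le i<N$, that starts at $x_0=x$ and obeys (2). We write $h_i=h(x_i,u_i)$. Let $\mathcal C$ be the set of states from which some plan reaches the origin, and let $T_{\min}(x)$ be the least number of steps needed.

**Assumption 1.** The set $\mathcal Z$ is compact and subanalytic, and $f:\mathcal Z\to\mathbb R^n$ is continuous and subanalytic.

**Assumption 2.** There is an integer $N_0\ge1$ with the following property. For each $\epsilon>0$, every sufficiently small $x\in\mathcal X$ has a plan with $x_{N_0}=0$ and $h_i<\epsilon$ for all $i<N_0$.

**Remark 1.** Assumption 2 is necessary for any controller to have a bounded settling time near the origin while keeping $h$ uniformly small. The constraints may be nonconvex, and the origin may lie on their boundary.

A *gauge* is a continuous nondecreasing function $\ell$ on $[0,\infty)$ with $\ell(0)=0$ and $\ell(r)>0$ for $r>0$. At time $k$ the MPC solves
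$$V_N(x(k))=\min\sum_{i=0}^{N-1}\ell\big(h(x(i|k),u(i|k))\big) \tag{3}$$
over all plans of horizon $N$ from $x(k)$, and applies
$$u(k)=u^*(0|k). \tag{4}$$
Any global minimizer may be used. There is no terminal cost or constraint. A minimizer exists whenever a plan does, because the set of plans is compact in the product topology and the cost is lower semicontinuous.

The *objective* is to find the gauges for which (3)–(4) reaches the origin in finite time for every plant satisfying Assumptions 1 and 2. The relevant condition is the following.

**Assumption 3.** The ratio $\ell(r)/r$ is nonincreasing, and $\ell(r^2)/\ell(r)\to1$ as $r\downarrow0$.

An example is
$$\ell_*(r)=\frac1{\log\log(16+1/r)},\qquad \ell_*(0)=0. \tag{5}$$
Indeed, $r\ell_*'(r)/\ell_*(r)\le1/(\log16\cdot\log\log16)<1$, and squaring $r$ changes the denominator by a bounded amount.

## III. Main results

An optimal plan might miss the origin narrowly again and again, each time passing to a much smaller scale. We first show that a narrow miss can be improved at almost no cost, unless it occurs at one of $n$ scales determined by the initial state. We then show that an optimal plan spends at most $N_0$ steps on each of these scales.

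### A. An error bound outside $n$ scales

The first lemma is an elementary form of the valuation inequality of o-minimal geometry [21].

**Lemma 1.** Let $b_1,\dots,b_J$ be subanalytic functions on $\mathbb R^n$. There exist $p\ge1$ and $\tau\in(0,1)$ such that, for every $x$, those values $|b_i(x)|$ that lie in $(0,\tau)$ are covered by at most $n$ intervals $[\beta^p,\beta]$ with $0<\beta<\tau$.

***Proof:*** Apply (S4) in the last coordinate, then apply it to the coefficients $A_i$ in the preceding coordinate, and so on. On a graph, substitute for the coordinate and put $v=1$. This partitions $\mathbb R^n$ into finitely many sets. On each set, every $b_i$ either vanishes identically or satisfies
$$L_i:=-\log|b_i(x)|=\langle\Lambda_i,w(x)\rangle+O(1),$$
where $\Lambda_i\in\mathbb Q^n$ is constant and $w(x)\in\mathbb R^n$ does not depend on $i$.

Any $n+1$ of the vectors $\Lambda_i$ are linearly dependent. Hence any $n+1$ of the $L_i$ satisfy a nontrivial relation $\sum\mu_iL_i=O(1)$, taken from a finite list.

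Suppose that $n+1$ of the $L_i$ exceed $\log(1/\tau)$, and that each is more than $p$ times the previous one. For large $p$ and small $\tau$, the largest $L_i$ with $\mu_i\ne0$ dominates the relation, which is impossible.

Now let $\beta_1$ be the largest value in $(0,\tau)$, let $\beta_2$ be the largest value in $(0,\beta_1^p)$, and continue. By the above, the process stops after at most $n$ steps. $\square$

**Lemma 2.** Let $\gamma(x,t)$ be a bounded vector-valued subanalytic function on $\mathbb R^n\times(0,1)$. There exist $\theta,\tau\in(0,1)$ and finitely many subanalytic functions $b_i$ on $\mathbb R^n$ such that
$$|\gamma(x,t)-\gamma(x,t^2)|\le t^\theta$$
whenever $0<t<\tau$ and no $|b_i(x)|$ lies in $[t^4,t^{1/4}]$.

***Proof:*** Extend $\gamma$ by zero and apply (S4) to its components. Let the $b_i$ be all the finite functions $a,a',c$ that occur, extended by zero. The segment $\{x\}\times[t^4,t^{1/4}]$ then lies in one band. On it, write a component as $g=Av^\lambda U(\psi)$, with $v(s)=|s-c(x)|$. Since $g$ is bounded, so is $Av^\lambda$. There are two cases.

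1) Let $|c(x)|>t^{1/4}$. Then $v(t^2)/v(t)=1+O(t^{3/4})$. Every bounded monomial therefore changes by $O(t^{3/4})$ between $s=t$ and $s=t^2$, and so does $g$.

2) Let $|c(x)|<t^4$. Then $s/2\le v(s)\le2s$ on $[t^3,t^{1/4}]$. A bounded monomial $d(x)v^\mu$ with $\mu\ne0$ is $O(t^{3|\mu|/4})$ at $s=t$ and at $s=t^2$. To see this, compare with $s=t^{1/4}$ if $\mu>0$, and with $s=t^3$ if $\mu<0$. Monomials with $\mu=0$ do not change. Hence $Av^\lambda$ and $\psi$ change by at most a constant times a fixed positive power of $t$, and so does $g$.

There are finitely many bands, so the constants are uniform. They are absorbed by decreasing $\theta$ and $\tau$. $\square$

**Lemma 3.** Let $W_j\subset\mathbb R^n\times[0,\infty)^{j+1}$, $j=0,\dots,M$, be compact subanalytic sets, with points written $(x,\xi_0,\dots,\xi_j)$. There exist $\theta,\tau\in(0,1)$ and $p\ge1$ with the following property.

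For each $x$ there is a set $\mathcal B(x)$, a union of at most $n$ intervals $[\beta^p,\beta]\subset(0,1)$, such that if $(x,\xi)\in W_j$ and $t:=\xi_j\in(0,\tau)$, then some $(x,\xi')\in W_j$ satisfies
$$|\xi'-\xi|\le t^\theta,\qquad \xi'_j\le t^-. \tag{6}$$
Here $t^-$ is the largest element of $\mathcal B(x)\cup\{0\}$ that does not exceed $t$.

***Proof:*** Put $S_j(x,t)=\{\xi:(x,\xi)\in W_j,\ \xi_j\le t\}$. By (S1) and (S2), choose a subanalytic $\gamma_j(x,t)$ as follows:

- if $S_j(x,t^2)\neq\emptyset$, it is a point of $S_j(x,t)$ farthest from $S_j(x,t^2)$;
- if only $S_j(x,t)$ is nonempty, it is a point of that set;
- otherwise it is zero.

Apply Lemma 2 to $(\gamma_0,\dots,\gamma_M)$, obtaining $\theta_0$, $\tau_0$ and functions $b_i$. Add to this list the functions $m_j(x)=\min\{\xi_j:(x,\xi)\in W_j\}$, set to zero on empty fibers. Apply Lemma 1 to the whole list, obtaining $p_0$ and $\tau_1$. Take $\tau\le\min\{\tau_0,\tau_1^4\}$ with $\tau^{\theta_0/2}\le1/2$.

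Call $t\in(0,\tau)$ *good* if no $|b_i(x)|$ lies in $[t^4,t^{1/4}]$. Every other $t\in(0,\tau)$ belongs to one of at most $n$ intervals $[\beta^{4p_0},\beta^{1/4}]$. Let $\mathcal B(x)$ be their union, so that $p=16p_0$.

Suppose that $t$ is good and $S_j(x,t)\ne\emptyset$. Then $m_j(x)\le t$, and goodness forces $m_j(x)<t^4$. Thus $S_j(x,t^2)$ is nonempty, and it contains $\gamma_j(x,t^2)$. By the choice of $\gamma_j(x,t)$, every point of $S_j(x,t)$ is within
$$|\gamma_j(x,t)-\gamma_j(x,t^2)|\le t^{\theta_0}$$
of $S_j(x,t^2)$.

Starting from $\xi$, repeat this move at the levels $t,t^2,t^4,\dots$ as long as the level is good. The total displacement is at most $2t^{\theta_0}\le t^{\theta_0/2}$. If the process stops, its last level belongs to $\mathcal B(x)$ and is therefore at most $t^-$. If it never stops, the points converge to some $\xi'$ with $(x,\xi')\in W_j$ and $\xi'_j=0$. So (6) holds with $\theta=\theta_0/2$. $\square$

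**Remark 2.** The constants $\theta,\tau,p$ depend on $M$, but the number of intervals does not. This allows $M$ to be fixed first.

### B. Finite-time MPC with infinite control horizon

We begin with a consequence of Assumptions 1 and 2. Let $e(x)$ be the least value of $\max_{i<N_0}h_i$ over plans from $x$ with $x_{N_0}=0$. The function
$$\omega(r)=\sup\{e(x):x\in\mathcal X,\ x^TQx\le r\}$$
is finite and subanalytic for small $r$, and it tends to zero. By (S3), there exist $\alpha,\bar r\in(0,1)$ such that $\omega(r)\le r^\alpha$ for $0\le r\le\bar r$. Hence every gauge satisfies
$$V_\infty(x)\le N_0\,\ell(r^\alpha)\qquad\text{if } x\in\mathcal X \text{ and } x^TQx\le r\le\bar r. \tag{7}$$

**Lemma 4.** Under Assumptions 1 and 2, put $M=nN_0$ and $\eta=1/(2M+2N_0)$. There exist $P\ge1$ and $r_1\in(0,1)$, independent of the gauge, with the following property. Let $\ell(r)/r$ be nonincreasing, and let $r_0\in(0,r_1]$ satisfy
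$$\ell(r^{1/P})\le(1+\eta)\,\ell(r)\qquad\text{for all } r\le r_0. \tag{8}$$
Then every optimal plan of horizon $N\in\{M+1,\dots,\infty\}$ with $h_0\le r_0$ has $h_i=0$ for $M\le i<N$.

***Proof:*** Let $W_j$ be the set of vectors $(x_0,h_0,\dots,h_j)$ produced by plans of horizon $j+1$. It is compact and subanalytic. Take $\theta,\tau,p$ from Lemma 3 for $j=0,\dots,M$, and choose
$$P=\max\{4/\theta,\ p/\alpha\},\qquad r_1<\min\{\tau,\bar r\},\qquad 2r_1^{\theta/4}\le\eta .$$

If $h_i=0$, then $x_i=0$ and optimality makes all later costs zero. So suppose, for a contradiction, that $h_0,\dots,h_M$ are all positive.

1) *Small perturbations are cheap.* We claim that
$$\ell(a+t^\theta)-\ell(a)\le\eta\,\ell(t)\qquad\text{if } 0<t\le r_0 \text{ and } a\ge t. \tag{9}$$
If $a\le t^{\theta/2}$, then $a+t^\theta\le2t^{\theta/2}\le t^{1/P}$, and (8) gives (9). If $a>t^{\theta/2}$, the monotonicity of $\ell(r)/r$ and (8) give
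$$\ell(a+t^\theta)-\ell(a)\le t^\theta\frac{\ell(a)}a\le t^{\theta/2}\ell(t^{\theta/2})\le(1+\eta)t^{\theta/2}\ell(t)\le\eta\,\ell(t).$$

2) *A bound on the remaining cost.* Put $t_k=\min_{i\le k}h_i$, so that $0<t_k\le r_0$ for $k\le M$. Let $j\le M$ satisfy $h_j=t_j=:t$.

Lemma 3 provides a plan of horizon $j+1$ from the same $x_0$, with $|h_i'-h_i|\le t^\theta$ for $i\le j$ and $h_j'\le t^-$. Keep its first $j$ stages, continue from $x_j'$ with a plan given by (7), and truncate at horizon $N$. Since $h_i\ge t$ for $i<j$, (9) shows that each retained stage costs at most $\eta\ell(t)$ more than the original one. Optimality of the original plan therefore yields
$$\sum_{i=j}^{N-1}\ell(h_i)\le N_0\,\ell\big((t^-)^\alpha\big)+M\eta\,\ell(t). \tag{10}$$
The left side is at least $\ell(t)>0$, and $M\eta<1$. Hence $t^->0$.

3) *Counting.* Each $t_k$ equals $h_j=t_j$ for some $j\le k$. By step 2, the $nN_0+1$ numbers $t_0^-,\dots,t_M^-$ all lie in $\mathcal B(x_0)$. One of its intervals, say $[b,b^{1/p}]$, thus contains $t_k^-$ at $N_0+1$ times $k_0<\dots<k_{N_0}$.

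Choose $j\le k_0$ with $h_j=t_j=t_{k_0}=:t$. Then $b\le t\le r_0$ and $(t^-)^\alpha\le b^{\alpha/p}\le b^{1/P}$. At each of the $N_0$ times $k=k_1,\dots,k_{N_0}$ we have $h_k\ge t_k^-\ge b$. From (10) and (8),
$$\ell(t)+N_0\ell(b)\le N_0(1+\eta)\ell(b)+M\eta\,\ell(t).$$
Since $\ell(b)\le\ell(t)$, this gives $1\le(M+N_0)\eta=1/2$, a contradiction. $\square$

Under Assumption 3, iteration and monotonicity give $\ell(r^{1/P})/\ell(r)\to1$. So (8) holds for all small $r_0$.

**Theorem 1.** Let Assumptions 1–3 hold, and fix $r_0\le r_1$ satisfying (8). Then $V_\infty(x)<\infty$ if and only if $x\in\mathcal C$. For $x\in\mathcal C$ put
$$T(x)=\left\lfloor\frac{V_\infty(x)}{\ell(r_0)}\right\rfloor+nN_0. \tag{11}$$
If $x(0)\in\mathcal C$ and the MPC (3)–(4) is run with $N=\infty$, then

1) the optimization is recursively feasible, and the closed-loop trajectory is an optimal plan from $x(0)$;
2) $x(k)=0$ for all $k\ge T(x(0))$;
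3) the origin is Lyapunov stable in $\mathcal X$, and every sufficiently small $x\in\mathcal X$ belongs to $\mathcal C$ and has $T(x)=nN_0$.

***Proof:*** A plan that reaches the origin can be continued with zero inputs, so $V_\infty$ is finite on $\mathcal C$. Conversely, a plan of finite cost has $h_i\to0$, and Assumption 2 then gives $x\in\mathcal C$.

1) The tail of an optimal plan is optimal. Hence
$$V_\infty(x(k+1))=V_\infty(x(k))-\ell\big(h(x(k),u(k))\big). \tag{12}$$
This gives recursive feasibility. Summing (12) shows that the closed-loop cost is at most $V_\infty(x(0))$.

2) Consider any optimal plan from $x$. Some index $i\le\lfloor V_\infty(x)/\ell(r_0)\rfloor$ has $h_i\le r_0$, since otherwise the cost would exceed $V_\infty(x)$. Lemma 4, applied to the tail from $i$, shows that all stage costs vanish from time $T(x)$ on. By 1), this applies to the closed loop.

3) By (7), $V_\infty(x)\to0$ as $x\to0$ in $\mathcal X$. Thus the first term of (11) vanishes near the origin. Moreover, $\ell(h(x(k),u(k)))\le V_\infty(x(0))$ for all $k$, which gives stability. $\square$

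**Remark 3.** No controller reaches the origin from outside $\mathcal C$ while satisfying the constraints. The region of finite-time convergence is therefore the largest possible.

### C. Implementation via finite-horizon MPC

**Theorem 2.** Under the hypotheses of Theorem 1, let $x(0)\in\mathcal C$ and $N>T(x(0))$. Then the MPC (3)–(4) with horizon $N$ satisfies $V_N(x(k))=V_\infty(x(k))$ for all $k$, and conclusions 1)–3) of Theorem 1 hold. In particular, $N=nN_0+1$ suffices near the origin.

***Proof:*** Let $x\in\mathcal C$ and $N>T(x)$. Truncating an infinite plan gives $V_N(x)\le V_\infty(x)$. Thus an optimal plan of horizon $N$ has $h_i\le r_0$ for some $i\le\lfloor V_\infty(x)/\ell(r_0)\rfloor$. Its tail from $i$ is optimal and has horizon greater than $nN_0$. By Lemma 4, $x_{T(x)}=0$.

Continuing from that time with zero inputs gives an infinite plan of cost $V_N(x)$. Hence $V_N(x)=V_\infty(x)$, and the applied input is the first input of an optimal infinite plan.

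By (12), $T$ does not increase, so the argument repeats at the next state. The closed loop is therefore one of those covered by Theorem 1. $\square$

The gauge can also be tuned toward either minimum time or minimum quadratic cost.

**Corollary 1.** Let the hypotheses of Theorem 1 hold.

1) With the gauge $\min\{\ell(r),\ell(r_0)\}$, the closed loop settles within $T_{\min}(x(0))+nN_0$ steps from every $x(0)\in\mathcal C$. Any horizon greater than this number may be used.
2) With the gauge $r+\epsilon\ell_*(r)$ and $N=\infty$, the closed loop settles in finite time from every $x(0)\in\mathcal C$, for each $\epsilon>0$. As $\epsilon\to0$, its quadratic cost $\sum_kh(x(k),u(k))$ tends to the infimum over all infinite plans from $x(0)$.

***Proof:*** 1) The saturated gauge satisfies Assumption 3, and it satisfies (8) with the same $r_0$. For this gauge $V_\infty(x)\le T_{\min}(x)\ell(r_0)$. Now use (11) and Theorem 2.

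2) This gauge also satisfies Assumption 3. Take any plan with $\sum h_i<\infty$, cut it at a late stage $i$, and steer to the origin in $N_0$ steps. The quadratic cost increases by at most $N_0h_i^\alpha$, which is arbitrarily small. For this fixed terminating plan, the term $\epsilon\sum\ell_*(h_i)$ tends to zero with $\epsilon$. The claim follows because the closed loop is optimal. $\square$

The resulting procedure is summarized in Algorithm 1.

> **Algorithm 1.** Finite-time MPC without terminal conditions
>
> *Offline:* Choose $Q\succ0$, $R\succeq0$ and a gauge satisfying Assumption 3, such as (5). Choose $N$ greater than (11) on the intended initial states.
>
> *Online, at each time $k$:* Measure $x(k)$, find a global minimizer of (3), and apply its first input.

### D. Necessity of the condition on the cost

**Theorem 3.** Let $\ell$ be a gauge, $Q=I$ and $R\ge0$. There is a $C^\infty$ plant with two states, one input and box constraints, such that

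1) a linear feedback brings every state of the box to the origin in two steps, and Assumption 2 holds;
2) for every $N\in\{2,\dots,\infty\}$, the MPC (3)–(4) never reaches the origin from any initial state whose first coordinate is nonzero.

If $\limsup_{r\downarrow0}\ell(r^2)/\ell(r)<1$, the plant can be chosen polynomial.

***Proof:*** Choose $\delta>0$ and an odd, strictly increasing $C^\infty$ function $\phi$ with
$$|\phi(s)|\le|s|/2,\qquad \ell(\phi(s)^2)\le\ell(s^2)/3\qquad\text{for }|s|\le\delta. \tag{13}$$
For an arbitrary gauge, any such function that is flat enough at zero will do. If $\ell(r^2)\le\rho\,\ell(r)$ near zero with $\rho<1$, take $\delta$ small and $\phi(s)=s^q$, where $q\ge2^j$ is odd and $\rho^j\le1/3$.

Consider the plant
$$z(k+1)=\phi(z(k))-\phi(u(k)),\qquad y(k+1)=u(k),$$
with $|z|,|y|,|u|\le\delta$. The box is invariant under all admissible inputs. The feedback $u=z$ proves 1).

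Suppose that $z_0\ne0$ and that an optimal plan has $z_1=0$. Then $u_0=z_0$ and $y_1=z_0$, so the stages after the first cost at least $\ell(z_0^2)$. With zero inputs, the first stage costs no more, and by (13) the later stages cost at most
$$\sum_{i\ge1}3^{-i}\ell(z_0^2)=\ell(z_0^2)/2.$$
This contradicts optimality. Hence $z(k)\ne0$ for all $k$ in closed loop. $\square$

Theorems 1 and 3 together give the following characterization.

**Corollary 2.** Let $\ell$ be a gauge such that $\ell(r)/r$ is nonincreasing and $\rho=\lim_{r\downarrow0}\ell(r^2)/\ell(r)$ exists. The infinite-horizon MPC reaches the origin in finite time from all of $\mathcal C$, for all plants and weights satisfying Assumptions 1 and 2, if and only if $\rho=1$.

**Remark 4.** Powers $r^a$ have $\rho=0$, and gauges that equal $(\log(1/r))^{-a}$ near zero have $\rho=2^{-a}$. All of them fail, for every $a>0$. Theorem 3 also shows that Assumption 1 cannot be replaced by smoothness of $f$.

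### E. Extension to $C^1$ plants with controllable linearization

When the linearization is controllable, subanalyticity is unnecessary and a milder cost suffices.

**Theorem 4.** Let $\mathcal Z$ be compact with the origin in its interior, and let $R\succ0$. Let $f$ be continuous on $\mathcal Z$ and $C^1$ near the origin, with a controllable linearization of controllability index $\nu$.

There is $\epsilon>0$ with the following property. For every gauge such that $\ell(r)/r^\epsilon$ is nonincreasing near zero, the conclusions of Theorems 1 and 2 hold for some $r_0>0$, with $nN_0$ replaced by $2\nu-1$. Both $r^\epsilon$ and $\ell_*$ are such gauges.

***Proof:*** Near the origin, the $\nu$-step endpoint map has a surjective derivative with respect to the inputs. By the implicit function theorem, there is $C\ge1$ such that:

- any small $\nu$-step trajectory ending at $x_\nu$ can be changed to end at zero, with the same initial state and with each $\sqrt{h_i}$ changed by at most $C(x_\nu^TQx_\nu)^{1/2}$;
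- any small $x$ can be steered to zero in $\nu$ steps with $h_i\le Cx^TQx$.

Choose $\epsilon\le1/2$ with $2\nu\epsilon C<1$ and $\nu C^\epsilon<\nu+1$. The second property gives $V_\infty(x)\le\nu\ell(Cx^TQx)$ for small $x$, which replaces (7). It remains to prove the conclusion of Lemma 4 with $M=2\nu-1$.

For small $r_0$, an optimal plan with $h_0\le r_0$ has small cost. It therefore stays in the region where the two properties and the monotonicity of $\ell(r)/r^\epsilon$ apply. Suppose that $t=h_j=\min_{i\le M}h_i$ is positive.

If $j<\nu$, the cost from stage $j$ on is at least $(\nu+1)\ell(t)$. This exceeds the available bound $\nu\ell(Ct)\le\nu C^\epsilon\ell(t)$.

If $j\ge\nu$, change the preceding $\nu$ stages so that $x_j=0$, and use zero inputs afterwards. This saves at least $\ell(t)$. A changed stage with $h_i=a\ge t$ increases in cost by at most
$$\ell(a)\Big[\big(1+C\sqrt{t/a}\big)^{2\epsilon}-1\Big]\le\ell(t)(a/t)^\epsilon\,2\epsilon C\sqrt{t/a}\le2\epsilon C\,\ell(t).$$
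The total increase is less than $\ell(t)$, which again contradicts optimality. The proofs of Theorems 1 and 2 now apply unchanged. $\square$

## IV. Examples

### A. A nonholonomic plant

Let $y,u\in\mathbb R^2$ and $z\in\mathbb R$, and write $y\wedge u=y_1u_2-y_2u_1$. Consider
$$y(k+1)=y(k)+u(k),\qquad z(k+1)=z(k)+y(k)\wedge u(k),$$
with all variables in $[-1,1]$ and $Q=I$. The linearization is uncontrollable, so the plant is not feedback linearizable at the origin.

Assumption 2 holds with $N_0=3$. If $z\ne0$, put $s=\sqrt{|z|}$ and move $y$ successively to $(s,0)$, to $y+(0,-z/s)$, and to $0$. This changes $z$ by $-z$. If $z=0$, move $y$ directly to $0$. By Theorem 2, MPC with the cost (5) and horizon $10$ settles within $9$ steps near the origin.

In contrast, take the quadratic cost $\ell(r)=r$ and any finite $N\ge2$. Start from $y=0$ and $z=c$ with $0<|c|<1/(2N)$. For a given plan, let $Y$ be the sum of $|y|^2$ over its $N$ stages. Then $|z-c|\le Y$ at every stage, so the cost is at least
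$$Nc^2+(1-2N|c|)Y.$$
Zero inputs cost $Nc^2$, so every optimal plan has $Y=0$ and the closed loop never moves. This is a discrete-time version of the failure found in [13].

### B. The product $nN_0$ cannot be avoided

Let $n,N_0\ge2$, $f(x,u)=u$ and $h=|x|^2$. For $z\in\mathbb R^{n-1}$ with $|z|\le1$, define
$$x^{(i)}(z)=(z,\,i|z|),\qquad \sigma z=(z_2,\dots,z_{n-1},0).$$
Let $\mathcal Z$ consist of the transitions

- $x^{(i)}(z)\to x^{(i+1)}(z)$ for $0\le i\le N_0-2$;
- $x^{(N_0-1)}(z)\to0$;
- $x^{(N_0-2)}(z)\to x^{(0)}(\sigma z)$.

This set is compact and semialgebraic, and Assumption 2 holds with the given $N_0$.

Fix any gauge. Choose an arbitrarily small $z$ whose entries are nonzero and decrease so fast that
$$N_0\,\ell\big(N_0^2|\sigma^{k+1}z|^2\big)<\ell\big(|\sigma^kz|^2\big),\qquad k=0,\dots,n-2.$$
From $x^{(0)}(z)$, the optimal infinite plan takes the third transition whenever it is available, because the left side bounds the remaining cost of doing so. It passes through $z,\sigma z,\dots,\sigma^{n-2}z$ and spends $N_0-1$ steps on each. Its settling time is $(n-1)(N_0-1)$.

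Thus, for every gauge, the bound $nN_0$ is sharp up to lower-order terms.

## V. Conclusion

One continuous stage cost makes MPC converge in finite time for all plants with compact subanalytic constraints and continuous subanalytic dynamics that are locally null controllable in a fixed number of steps. Feedback linearizability, terminal conditions and switching logic are not needed. The infinite horizon gives the largest possible region of convergence, and a long enough finite horizon reproduces it exactly from each initial state. Within the class of Corollary 2, the costs with this property are completely characterized.

The results require global minimizers of a nonconvex problem whose cost is not Lipschitz at the origin. The feedback may be discontinuous, and the threshold $r_0$ is not computed and may be very small. Gauges for which $\ell(r^2)/\ell(r)$ has upper limit $1$ but no limit are not classified. It also remains open whether a single logarithm suffices for invertible plants, such as sampled-data models.
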